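# On the Performance of User Equilibria under Uncertain Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Road closures, route restrictions, metering rates and route plans are often fixed before the traffic volume is known, whereas drivers react to the conditions that they find. We compare the user equilibrium to the best such *static policy* when all demands are multiplied by a common random factor that has a density. Every delay, including waiting at saturated arcs, counts as travel time. For arbitrary continuous non-decreasing latency functions and arbitrary capacities, the worst ratio of expected average travel times is exactly $\sup T/\breve T$, where $T$ is the tail function of the factor and $\breve T$ is its greatest convex minorant. In particular, selfish routing is an optimal static policy in every network if and only if the density is non-increasing. If the factor is uniform on $[1-\sigma,1]$, the ratio is $1/\sigma$; for known demand it is unbounded. For uncapacitated networks, we also find the exact ratio for polynomial latencies and policies under every unimodal density, and for every class of latencies containing the constants under every uniform density. The general and the polynomial ratios are also the exact thresholds for approximating the best subnetwork, unless P = NP.

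## 1. Introduction

The usual way of judging a user equilibrium is to compare it to the system optimum. The worst ratio of total travel times is $4/3$ for affine latency functions (Roughgarden and Tardos 2002). It grows with the degree for polynomials and is infinite in general (Roughgarden 2003).

Schulz and Stier Moses (2002) asked whether guiding drivers to an equilibrium can be justified in more realistic models. They added arc capacities (see also Correa, Schulz, and Stier-Moses 2004). They also argued that the benchmark should be a state that can actually be induced, and they restricted the optimum to routes selected a priori. For arbitrary latencies, they obtained no upper bound. There is a good reason to be pessimistic about that case: merely closing roads can reduce the travel time by a factor of $\lfloor n/2\rfloor$ in a network with $n$ nodes (Roughgarden 2006).

The interventions in such examples are tuned to one traffic volume. Yet a decision that is taken a priori has to serve whatever volume materializes. We therefore let the level of demand be random, and compare the user equilibrium to the best policy that does not depend on this level. A policy may close arcs, forbid routes, prescribe route shares to some or all drivers, add delays, and reduce capacities. Drivers who are left with a choice still react to the actual congestion.

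Our first result gives the exact worst-case ratio for every density of the demand level, with no restriction on the network, the capacities, or the growth of the latencies (Theorem 3.2). If the density is non-increasing, the ratio is one. Thus, no static policy lowers the expected average travel time, not even one that dictates the route of every driver. If the density is unimodal, the ratio is at most twice the median times the maximum of the density. The same bounds apply to Braess's paradox, however large the network is.

Second, we restrict the latency functions in uncapacitated networks. We obtain the exact ratio for polynomial latencies and policies under any unimodal density (Theorem 4.3). Under a uniform density, we show that two parallel arcs are the worst case for every class of latencies that contains the constants (Theorem 4.4). This extends the theorem of Roughgarden (2003) to uncertain demand. The table lists some values, rounded; its last row is classical.

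| Density of the demand level | Affine | Degree 4 | Arbitrary |
|---|---|---|---|
| non-increasing | 1 | 1 | 1 |
| $2\lambda$ on $[0,1]$ | 1.136 | 1.328 | 2 |
| uniform on $[1/2,1]$ | 1.232 | 1.593 | 2 |
| known demand | 1.333 | 2.151 | $\infty$ |

Third, we turn to network design. Choosing a subnetwork with a better guarantee than the ratios of Theorems 3.2 and 4.3 is NP-hard. Choosing road widths, a bilevel problem, reduces to convex minimization at the loss of the same ratios. It is itself convex when the density is non-increasing.

Varying demand has been studied before. Friedman (2004) bounded the price of anarchy at most demand levels by the logarithm of a quantity that depends on the instance. Colini-Baldeschi et al. (2020) analyzed light and heavy traffic. Wang, Doan, and Chen (2014), Correa, Hoeksma, and Schröder (2019), and Cominetti et al. (2019) considered random demand that drivers do not observe; the last paper distinguishes planners who observe it from planners who do not. Our starting point is that the equilibrium travel time is the derivative of the optimal value of Beckmann's program. This identity is known; see Cominetti, Dose, and Scarsini (2024) for one origin-destination (OD) pair.

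The closest work is by Verbree and Cherukuri (2023). For one OD-pair and affine latencies, they showed that paths that cause Braess's paradox at one demand are beneficial at a lower one, and they compared costs accumulated over a range of demands. Corollary 2.3 below is a general form of their observation. To our knowledge, the exact ratios and their consequences for design are new.

Section 2 defines static policies. Section 3 treats arbitrary latencies and capacities, and Section 4 treats restricted classes. Network design is the subject of Section 5, and Section 6 discusses the limits of the results.

## 2. The Basic Model

An instance consists of a directed network with arc set $A$ and $k$ OD-pairs with positive base demands. Each arc $a$ has a capacity $c_a\in[0,\infty]$ and a latency function $\ell_a$. Latency functions are continuous, non-negative and non-decreasing on $[0,\infty)$. Let $X$ be the polytope of path flows that meet the base demands, capacities being ignored. For a path flow $f$, the flow on arc $a$ is denoted by $f_a$. At *level* $\lambda>0$, all demands are multiplied by $\lambda$, so the flows that meet them form the set $\lambda X$.

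**Definition 2.1.** A *static policy* $\pi=(Y,\tilde\ell,\tilde c)$ consists of a non-empty polytope $Y\subseteq X$, latency functions $\tilde\ell_a\ge\ell_a$, and capacities $\tilde c_a\le c_a$. An *equilibrium under $\pi$* at level $\lambda$ consists of a flow $f\in\lambda Y$ with $f_a\le\tilde c_a$ and waiting times $q_a\ge0$, such that $q_a=0$ whenever $f_a<\tilde c_a$, and

$$\sum_{a\in A}\big(\tilde\ell_a(f_a)+q_a\big)(x_a-f_a)\ge0\qquad\text{for all }x\in\lambda Y. \tag{2.1}$$

The policy $\pi_0=(X,\ell,c)$ does nothing. Without capacities, its equilibria are the ordinary user equilibria. With capacities, their flows are the Beckmann user equilibria of Schulz and Stier Moses (2002). Other examples are the following.

- Closing arcs, or allowing only a given set of routes, makes $Y$ a face of $X$.
- A *fixed plan* $Y=\{x\}$ prescribes the share of every route.
- The set $Y=\theta x+(1-\theta)X$ lets a fraction $\theta$ of the drivers follow a plan while the others remain selfish.
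- Speed limits raise latencies, and metering lowers capacities.

The conditions in Definition 2.1 are the optimality conditions of the convex program

$$B_\pi(\lambda):=\min\Big\{\sum_{a\in A}\int_0^{f_a}\tilde\ell_a(s)\,ds\ :\ f\in\lambda Y,\ f_a\le\tilde c_a\text{ for all }a\Big\},$$

which goes back to Beckmann, McGuire, and Winsten (1956). The constraints are linear, so an equilibrium exists whenever the program is feasible. In that case, we pick any equilibrium and put

$$g_\pi(\lambda):=\frac1\lambda\sum_{a\in A}\big(\tilde\ell_a(f_a)+q_a\big)f_a .$$

Otherwise, $g_\pi(\lambda)=B_\pi(\lambda)=\infty$. We also set $B_\pi(0)=0$. Up to a constant factor, $g_\pi(\lambda)$ is the average travel time at level $\lambda$.

A *profile* is a probability density $w$ on $(0,\infty)$. The cost of a policy is

$$J_w(\pi):=\int_0^\infty g_\pi(\lambda)\,w(\lambda)\,d\lambda .$$

If $w$ is the density of the level, this measures the expected average travel time. If $w$ is proportional to $\lambda$ times that density, it measures the expected total travel time. Our upper bounds on $J_w(\pi_0)$ remain true, of course, if the waiting times under $\pi_0$ are not counted.

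**Lemma 2.2.** *For every static policy $\pi$, the function $g_\pi$ is non-decreasing, and $\int_0^Dg_\pi(\lambda)\,d\lambda=B_\pi(D)$ for all $D>0$.*

*Proof.* Scaling a flow down preserves the capacity constraints, and $Y$ is compact. Hence, the set of feasible levels is empty, an interval $(0,\bar\lambda]$, or $(0,\infty)$. If $D$ is infeasible, both sides of the identity are infinite.

Let $(f,q)$ be an equilibrium at level $\lambda$, and let $x\in\mu Y$ respect the capacities $\tilde c$. Then

$$\sum_a\int_{f_a}^{x_a}\tilde\ell_a(s)\,ds\ \ge\ \sum_a\tilde\ell_a(f_a)(x_a-f_a)\ \ge\ \sum_a\big(\tilde\ell_a(f_a)+q_a\big)(x_a-f_a)\ \ge\ (\mu-\lambda)\,g_\pi(\lambda).$$

The second inequality holds because $q_a>0$ implies $x_a\le f_a$. The third one is (2.1) for the flow $(\lambda/\mu)x$. Taking $\mu=\lambda$ shows that $f$ attains $B_\pi(\lambda)$. For general $\mu$, we then get $B_\pi(\mu)\ge B_\pi(\lambda)+(\mu-\lambda)g_\pi(\lambda)$. Thus, on the feasible levels, $B_\pi$ is convex and continuous, and $g_\pi$ is a subgradient. The claim follows since $B_\pi(\lambda)\to0$ as $\lambda\to0$. □

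In particular, $J_w(\pi)$ does not depend on which equilibria were picked.

**Corollary 2.3.** *If the profile $v$ is non-increasing, then $J_v(\pi_0)\le J_v(\pi)$ for every static policy $\pi$.*

*Proof.* For $u>0$, the set $\{v>u\}$ is an interval from $0$ to some $\beta_u\ge0$. By Lemma 2.2,

$$J_v(\pi)=\int_0^\infty B_\pi(\beta_u)\,du. \tag{2.2}$$

A policy shrinks the feasible set and raises the objective function, so $B_{\pi_0}\le B_\pi$. □

## 3. The General Case

**3.1. The Exact Ratio.** Fix a profile $w$, and let $T(t):=\int_t^\infty w$. Let $\breve T$ be the greatest convex function on $[0,\infty)$ that does not exceed $T$. (The construction resembles the ironing of Myerson 1981.) This function is non-negative and non-increasing, and it tends to zero.

For each $s>0$, the function $t\mapsto T(s)\max\{0,1-t/s\}$ is a convex minorant of $T$. It follows that $\breve T(t)>0$ whenever $T(t)>0$, and that $\breve T(0+)=1$. Therefore, $\breve T(t)=\int_t^\infty\breve w$ for a non-increasing profile $\breve w$. We define

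$$\rho(w):=\sup\big\{T(t)/\breve T(t)\ :\ t\ge0,\ T(t)>0\big\}.$$

Note that $\rho(w)=1$ if and only if $T$ is convex, that is, if and only if $w$ is non-increasing up to a null set. Upper bounds involving $\rho(w)$ are understood to be void if $\rho(w)=\infty$.

**Lemma 3.1.** *Every static policy satisfies $J_{\breve w}(\pi)\le J_w(\pi)\le\rho(w)J_{\breve w}(\pi)$.*

*Proof.* Since $g_\pi$ is non-decreasing, $\{g_\pi>u\}$ is a half-line with left endpoint $t_u\in[0,\infty]$. Hence, $J_w(\pi)=\int_0^\infty T(t_u)\,du$ and $J_{\breve w}(\pi)=\int_0^\infty\breve T(t_u)\,du$. Now use $\breve T\le T\le\rho(w)\breve T$. □

**Theorem 3.2.** *Let $w$ be any profile. For every instance and every static policy $\pi$,*

$$J_w(\pi_0)\le\rho(w)\,J_w(\pi).$$

*Conversely, let $1\le r<\rho(w)$. Then $rJ_w(\pi)<J_w(\pi_0)<\infty$ occurs in each of the following settings:*

(a) *the network consists of two parallel uncapacitated arcs, and $\pi$ is a fixed plan;*

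(b) *the network is uncapacitated and has one OD-pair, and $\pi$ only closes arcs.*

*Proof.* Lemma 3.1 and Corollary 2.3 give

$$J_w(\pi_0)\le\rho(w)J_{\breve w}(\pi_0)\le\rho(w)J_{\breve w}(\pi)\le\rho(w)J_w(\pi).$$

For the converse, recall that $\breve T(t)$ is the infimum of the values at $t$ of the chords of $T$. Hence, there are $0\le t_0<t_1$ and $0<y<1$ such that $t:=(1-y)t_0+yt_1$ satisfies

$$T(t)>r\,\big[(1-y)T(t_0)+yT(t_1)\big]. \tag{3.1}$$

By continuity, we may take $t_0$, $t_1$ and $y$ to be rational. Both instances have base demand one.

(a) Let $\psi(s):=\min\{1,\max\{0,s/\delta\}\}$ for a small $\delta>0$. The two arcs have latencies

$$\ell_1(x)=\psi\big(x/y-t_1\big),\qquad \ell_2(x)=\psi\big(x/(1-y)-t_0\big).$$

The plan $(y,1-y)$ has $g_\pi(\lambda)=y\psi(\lambda-t_1)+(1-y)\psi(\lambda-t_0)$. Its cost is therefore at most the bracket in (3.1).

At a level $\lambda\ge t+\delta$, every flow has $f_1\ge y(t_1+\delta)$ or $f_2\ge(1-y)(t_0+\delta)$. So some used arc has latency one, and in equilibrium all used arcs do. Thus $J_w(\pi_0)\ge T(t+\delta)$, which suffices for small $\delta$.

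(b) We first allow capacities. Write $y=j/n$ with integers $0<j<n$, and put $u:=(t_1-t_0)/n$, so that $t=t_0+ju$. Take nodes $v_0,\dots,v_n$, with origin $v_0$ and destination $v_n$. There are two direct arcs from $v_0$ to $v_n$. The *free arc* has latency $0$ and capacity $t_0$; the other one has latency $1$ and is uncapacitated.

For $i=1,\dots,n$, *stage* $i$ contains $j$ *bottlenecks*. These are arcs with latency $0$, capacity $u$, and endpoints of their own. Uncapacitated *connectors* of latency $0$ lead from $v_{i-1}$ to their tails and from their heads to $v_i$. We give height $i/n$ to $v_i$, and heights $(i-1)/n$ and $i/n$ to the tails and heads in stage $i$.

Color the bottlenecks of stage $i$ with $i,\dots,i+j-1$ modulo $n$. Each color occurs in $j$ different stages. For each color, join its bottlenecks, in the order of their stages, into a path from $v_0$ to $v_n$. Use new uncapacitated arcs for this, each with constant latency equal to the height that it gains. Every colored path has latency $1-y$.

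Apart from the free arc, a route through $h$ bottlenecks has latency $1-h/n$. The bottlenecks have total capacity $nju$, so $B_{\pi_0}(\lambda)\ge\lambda-t_0-ju=\lambda-t$. On the other hand, $t$ units can be sent at latency $0$ and the remainder at latency $1$. Hence, $B_{\pi_0}(\lambda)=\max\{0,\lambda-t\}$ and $J_w(\pi_0)=T(t)$.

Let $\pi$ close all connectors. What remains are the two direct arcs and the $n$ internally disjoint colored paths. So $g_\pi$ equals $0$ below $t_0$, equals $1-y$ between $t_0$ and $t_1$, and equals $1$ above $t_1$. Thus $J_w(\pi)$ is the bracket in (3.1).

Finally, replace each finite capacity $c_a$ by the latency $M\max\{0,x-c_a\}$, and let $M\to\infty$. The convex functions $B_{\pi_0}$ and $B_\pi$ converge pointwise to those above, so their derivatives converge almost everywhere. The derivatives are at most one because of the direct arc of latency $1$. Hence, both costs converge. □

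**3.2. Bounds for $\rho(w)$.** We call $w$ *unimodal* with mode $m$ if it is non-decreasing on $(0,m)$ and non-increasing on $(m,\infty)$.

**Corollary 3.3.** *If $w$ is uniform on $[\alpha,\beta]$, then $\rho(w)=\beta/(\beta-\alpha)$. If $w$ is unimodal with median $\nu$, then $\rho(w)\le2\nu\sup w$.*

*Proof.* In the first case, $\breve T(t)=1-t/\beta$ on $[0,\beta]$, and the formula follows.

In the second case, $2\nu\sup w\ge1$, so we may assume that $m>0$. The function $K(s):=\frac1s\int_0^sw$ is continuous, is non-decreasing up to $m$, and tends to zero. It thus has a maximizer $b\ge m$. We have $K(b)\ge1/(2\nu)$ and $w(b+)\le K(b)$. Let $v$ equal $K(b)$ on $(0,b]$ and $w$ beyond $b$. This is a non-increasing profile, so its tail function is convex. By the choice of $b$, this tail function is at most $T$, and hence at most $\breve T$. The claim follows from $w\le v\cdot\sup w/K(b)$. □

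For example, if $\ln\lambda$ is normal with standard deviation $\sigma$, then $\rho(w)\le\sqrt{2/\pi}\,e^{\sigma^2/2}/\sigma$, both for average and for total travel time. A planner who selects the policy after seeing a forecast is covered as well: one applies Theorem 3.2 to the conditional density of the level. Conditioning also handles demands that do not move together.

**Corollary 3.4.** *Let the $k$ demands be independent, each with a non-increasing density. Let the policy depend measurably on their ratios, but not on their sum. Then the expected total travel time of the user equilibrium is at most $k+1$ times that under the policy.*

*Proof.* Write the demand vector as $\lambda d$ with $\sum_id_i=1$, and let $\varphi$ be the joint density. For fixed $d$, the expected total travel time weights $g_\pi(\lambda)$ by a multiple of $\lambda^k\varphi(\lambda d)$. Since $\varphi(\lambda d)$ is non-increasing in $\lambda$, this weight is a mixture of profiles proportional to $\lambda^k$ on intervals $(0,\beta)$. For each of them, $T(t)=1-(t/\beta)^{k+1}$ and $\breve T(t)=1-t/\beta$ on $[0,\beta]$, so $\rho=k+1$. It remains to integrate the inequality of Theorem 3.2. □

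**3.3. Finitely Many Drivers.** Part of the argument survives when flow is not divisible. Consider $N$ drivers, each with an OD-pair, and non-negative non-decreasing latencies that depend on the number of drivers on an arc. A number $n\in\{1,\dots,N\}$ is drawn, and a uniformly random set $S_n$ of $n$ drivers travels. A fixed plan assigns a path to each of the $N$ drivers beforehand.

For an assignment $x$ of paths, let $\Phi(x):=\sum_a\sum_{j=1}^{x_a}\ell_a(j)$ be the potential of Rosenthal (1973). For every set $S$ of drivers, select an assignment of minimum potential $B(S)$. It is a pure Nash equilibrium.

**Theorem 3.5.** *If the probabilities of $n=1,\dots,N$ are non-increasing, the expected average travel time of the selected equilibria is at most that of any fixed plan. If $n$ is uniform on $\{N_0+1,\dots,N\}$, it is at most $N/(N-N_0)$ times that of any fixed plan.*

*Proof.* Let $g(n)$ and $h(n)$ be the expected average travel times, given $n$, of the equilibria and of a plan $\bar x$. The travel time of driver $i$ in an assignment $x$ is $\Phi(x)-\Phi(x_{-i})$. In the selected equilibrium for $S$, this is at most $B(S)-B(S\setminus\{i\})$. Removing a random driver from $S_n$ leaves a set distributed as $S_{n-1}$. Therefore,

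$$\sum_{j\le n}g(j)\ \le\ \mathbb E\,B(S_n)\ \le\ \mathbb E\,\Phi(\bar x|_{S_n})\ =\ \sum_{j\le n}h(j)\qquad\text{for all }n.$$

(The final equality is an instance of a formula of Hart and Mas-Colell 1989.) Summation by parts proves the first claim. Since $h$ is non-decreasing, $\sum_{j>N_0}g(j)\le\sum_{j\le N}h(j)\le\frac N{N-N_0}\sum_{j>N_0}h(j)$, which is the second claim. □

## 4. Restricted Classes of Latency Functions

The tight instances above need latencies that rise abruptly. We now determine how much smaller the ratio is when such functions are excluded. All instances in this section are uncapacitated.

**4.1. Polynomial Latencies.** Fix $p\ge1$. Assume that all latencies are polynomials of degree at most $p$ with non-negative coefficients. A static policy is *polynomial* if its latencies $\tilde\ell_a$ are of the same kind and it imposes no capacities. The set $Y$ remains arbitrary.

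Let $w$ be unimodal with mode $m$. In view of Corollary 2.3, we assume that $w$ is not almost everywhere equal to a non-increasing function. We will flatten $w$ in a way that preserves its $p$-th moment. Put

$$K(s):=\frac1s\int_0^sw(\lambda)\,d\lambda,\qquad\Psi(s):=\int_0^s\Big(\lambda^p-\frac{s^p}{p+1}\Big)w(\lambda)\,d\lambda .$$

Then $\Psi'(s)=\frac p{p+1}s^p\big(w(s)-K(s)\big)$ almost everywhere. Thus $\Psi$ is non-decreasing on $[0,m]$, with $\Psi(0)=0$. Moreover, $\Psi(s)/s^p\to-1/(p+1)$ as $s\to\infty$. So $\Psi$ has a largest root $b$, and $b\ge m$. As $\Psi<0$ beyond $b$, we have $w(b+)\le K(b)$. If $b$ were equal to $m$, then $w$ would be constant on $(0,m)$ and hence non-increasing. Therefore, $b>m$.

Let $w_p$ equal $K(b)$ on $(0,b]$ and $w$ beyond $b$. This is a non-increasing profile, and

$$\int_0^bw_p=\int_0^bw,\qquad\int_0^b\lambda^pw_p=\int_0^b\lambda^pw. \tag{4.1}$$

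We define

$$\rho_p(w):=\sup_{0<t\le b}\ \frac{\int_0^\infty\min\{\lambda,t\}^p\,w(\lambda)\,d\lambda}{\int_0^\infty\min\{\lambda,t\}^p\,w_p(\lambda)\,d\lambda}. \tag{4.2}$$

The choice $t=b$ shows that $\rho_p(w)\ge1$.

**Lemma 4.1.** *If $\pi$ is polynomial, then $B_\pi(\lambda)/\lambda$ is a concave function of $\lambda^p$, and $B_\pi(\lambda)/\lambda^{p+1}$ is non-increasing.*

*Proof.* We can write $B_\pi(\lambda)/\lambda=\min_{x\in Y}\sum_{j=0}^pA_j(x)\lambda^j$ with coefficients $A_j(x)\ge0$. Each $\lambda^j$ is concave in $\lambda^p$, and each $\lambda^{j-p}$ is non-increasing. Both properties pass to sums and minima. □

The next lemma takes the place of Lemma 3.1. Its proof compares an arbitrary network first to a fixed plan and then to two parallel arcs.

**Lemma 4.2.** *Every polynomial policy satisfies $J_{w_p}(\pi)\le J_w(\pi)\le\rho_p(w)J_{w_p}(\pi)$.*

*Proof.* Write $B=B_\pi$ and $g=g_\pi$. We use the following observation twice. Let $E$ be Lipschitz on $[0,b]$, with $E(0)=E(b)=0$, $E\ge0$ on $[0,m]$, and $E\le0$ on $[m,b]$. Then

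$$\int_0^bE'w\ \le\ 0\ =\ \int_0^bE'w_p. \tag{4.3}$$

Indeed, up to a null set, $\{w>u\}\cap(0,b)$ is an interval with endpoints $\alpha\le m\le\beta$. The integral of $E'$ over it is $E(\beta)-E(\alpha)\le0$. Integration over $u$ gives the inequality. The equality holds because $w_p$ is constant on $(0,b)$.

For the first claim, let $F(\lambda)=\kappa_0\lambda+\kappa_1\lambda^{p+1}$ agree with $B$ at $m$ and at $b$. The function $F(\lambda)/\lambda$ is affine in $\lambda^p$. By the concavity in Lemma 4.1, $E=F-B$ has the signs required for (4.3). By (4.1), $F'$ has the same integral over $(0,b)$ against $w$ and $w_p$. Hence, $\int_0^bg\,w\ge\int_0^bg\,w_p$. The two profiles agree beyond $b$, so the first claim follows.

For the second claim, we may assume that $B(m)>0$, because otherwise $B\equiv0$ by Lemma 4.1. Convexity and Lemma 4.1 give

$$b/m\ \le\ B(b)/B(m)\ \le\ (b/m)^{p+1}.$$

Let $P_t(\lambda):=\int_0^\lambda\min\{s/t,1\}^p\,ds$ for $0<t\le b$, and let $P_0(\lambda):=\lambda$. The ratio $P_t(b)/P_t(m)$ is continuous in $t\in[0,b]$, and it equals the two bounds above at $t=0$ and $t=b$. So there are a value of $t$ and a positive multiple $P$ of $P_t$ such that $P$ agrees with $B$ at $m$ and at $b$. We claim that $E:=B-P$ satisfies

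$$E\ge0\text{ on }[0,m],\qquad E\le0\text{ on }[m,b],\qquad E\ge0\text{ on }[b,\infty).$$

On $(0,t]$, the function $E(\lambda)/\lambda^{p+1}$ is non-increasing by Lemma 4.1. On $[t,\infty)$, the function $E$ is convex because $P$ is affine there.

Suppose that $t\le m$. Convexity and the zeros $m$ and $b$ give the claimed signs on $[t,\infty)$. In particular, $E(t)\ge0$, whence $E\ge0$ on $[0,t]$.

Suppose that $t>m$. Monotonicity and the zero $m$ give the claimed signs on $[0,t]$. In particular, $E(t)\le0$, whence $E\le0$ on $[t,b]$ by convexity. Consequently, the left derivative of $B$ at $b$ is at least $P'(b)$. Since $B$ is convex and $P$ is affine beyond $b$, we get $E\ge0$ there. This proves the claim.

Let $I:=\int_b^\infty E'w$, which is well defined because $E'$ is bounded below. Beyond $b$, the level sets of $w$ are intervals that start at $b$, and $E\ge0=E(b)$. Hence, $I\ge0$. Using $g=P'+E'$, (4.3) and (4.2), we conclude that

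$$J_w(\pi)\ \le\ \int_0^\infty P'w+I\ \le\ \rho_p(w)\Big(\int_0^\infty P'w_p+I\Big)\ =\ \rho_p(w)J_{w_p}(\pi).\qquad\square$$

**Theorem 4.3.** *Let $w$ be unimodal but not non-increasing. Consider uncapacitated instances whose latencies are polynomials of degree at most $p$ with non-negative coefficients. Then*

$$J_w(\pi_0)\le\rho_p(w)\,J_w(\pi)$$

*for every polynomial policy $\pi$. No smaller factor is valid, even for two parallel arcs.*

*Proof.* Lemma 4.2 and Corollary 2.3 give

$$J_w(\pi_0)\le\rho_p(w)J_{w_p}(\pi_0)\le\rho_p(w)J_{w_p}(\pi)\le\rho_p(w)J_w(\pi).$$

For tightness, fix $0<t\le b$ and let $y:=t/b$. Take base demand one and two parallel arcs with latencies $x^p$ and $t^p$. Then $g_{\pi_0}(\lambda)=\min\{\lambda,t\}^p$. Let $\pi$ send a fraction $1-y$ of the drivers to the constant arc and leave the others free. Then

$$g_\pi(\lambda)=(1-y)t^p+y^{p+1}\lambda^p\quad\text{for }\lambda\le b,$$

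and $g_\pi=g_{\pi_0}=t^p$ beyond $b$. By (4.1), $J_w(\pi)=J_{w_p}(\pi)$.

At level $b$, both policies lead to the same flow, so $B_\pi(b)=B_{\pi_0}(b)$. As $w_p$ is constant on $(0,b)$, Lemma 2.2 yields $J_{w_p}(\pi)=J_{w_p}(\pi_0)$. Hence, $J_w(\pi_0)/J_w(\pi)$ is the quotient in (4.2). □

For the two middle rows of the table in Section 1, $b^p=(p+1)\int\lambda^pw$, and $w_p$ is uniform on $(0,b)$. For instance, $w(\lambda)=2\lambda$ on $[0,1]$ measures the total travel time under uniformly distributed demand. For $p=1$, we get $b=4/3$ and

$$\rho_1(w)=\max_{0\le t\le1}\frac{1-t^2/3}{1-3t/8}=\frac{16}{8+\sqrt{37}}.$$

**4.2. Arbitrary Classes.** Let $\mathcal L$ be a set of latency functions that contains all non-negative constants. A *Pigou instance* has one OD-pair, an arbitrary base demand, and two parallel uncapacitated arcs. One latency is taken from $\mathcal L$, and the other one is constant.

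**Theorem 4.4.** *Let $w$ be uniform on $[\alpha,\beta]$ with $0<\alpha<\beta$. Let $\rho$ be the smallest number such that $J_w(\pi_0)\le\rho J_w(\pi)$ for all Pigou instances and all fixed plans. Then the same inequality holds for all uncapacitated instances with latencies in $\mathcal L$ and all static policies.*

*Proof.* Put $\Delta:=\beta-\alpha$ and $\Phi_a(x):=\int_0^x\ell_a$. By Theorem 3.2 and Corollary 3.3, $1\le\rho\le\beta/\Delta$. So there is an $s\in[0,1]$ with $s\alpha+\rho\Delta=\beta$.

We may assume that $J_w(\pi)$ is finite, so that level $\beta$ is feasible under $\pi$. Let $\beta x$ be an equilibrium flow under $\pi$ at that level. Since $\alpha x$ is feasible under $\pi$ at level $\alpha$, and $\tilde\ell\ge\ell$,

$$\Delta\,J_w(\pi)=B_\pi(\beta)-B_\pi(\alpha)\ \ge\ \sum_a\big(\Phi_a(\beta x_a)-\Phi_a(\alpha x_a)\big).$$

Let $f$ be a user equilibrium at level $\alpha$. The flow $z:=sf+\rho\Delta x$ belongs to $\beta X$, so

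$$\Delta\,J_w(\pi_0)=B_{\pi_0}(\beta)-B_{\pi_0}(\alpha)\ \le\ \sum_a\big(\Phi_a(z_a)-\Phi_a(f_a)\big).$$

It is therefore enough to prove, for each arc (whose index we drop), that

$$\Phi(z)-\Phi(f)\le\rho\,\big(\Phi(\beta x)-\Phi(\alpha x)\big). \tag{4.4}$$

Suppose first that $f\le\alpha x$. Then $z\le\beta x$ and $z-f\le\rho\Delta x$. If $z\le f$, there is nothing to prove. Otherwise, the mean of $\ell$ over $[f,z]$ is at most its mean over $[\alpha x,\beta x]$, and the first interval is at most $\rho$ times as long as the second. This gives (4.4).

Suppose now that $f>\alpha x$. Put $D:=f/\alpha$, $y:=x/D<1$ and $\tau:=\ell(z)$. Then $\beta D-z=\rho\Delta D(1-y)\ge0$. Consider the Pigou instance with latencies $\ell$ and $\tau$ and base demand $D$. At level $\beta$, the flow $(z,\beta D-z)$ is an equilibrium. At level $\alpha$, the optimal value of Beckmann's program is at most $\Phi(f)$. Applying the definition of $\rho$ to the plan with shares $y$ and $1-y$, we get

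$$\Phi(z)+\tau\rho\Delta D(1-y)-\Phi(f)\ \le\ \rho\,\big(\Phi(\beta x)-\Phi(\alpha x)+\tau\Delta D(1-y)\big).$$

The terms with $\tau$ cancel, which leaves (4.4). □

## 5. Network Design

**5.1. Closing Arcs.** The *subnetwork problem* for a fixed profile $w$ asks for a set of arcs to close so that $J_w$ is minimized. By Theorems 3.2 and 4.3, closing nothing has performance guarantee $\rho(w)$ in general, and $\rho_p(w)$ in the polynomial case. No efficient algorithm has a better guarantee, unless P = NP. The use of disjoint paths in the proof follows Roughgarden (2006).

**Theorem 5.1.** *Fix a profile $w$ and $1\le r<\rho(w)$. It is NP-hard to solve the subnetwork problem within a factor of $r$, even for uncapacitated instances with four OD-pairs. For the profiles and instances of Theorem 4.3, the same holds for every $1\le r<\rho_p(w)$.*

*Proof.* Take a two-arc instance and a policy $\pi$ with $J^0:=J_w(\pi_0)>rJ_w(\pi)$ from the proof of Theorem 3.2(a) or of Theorem 4.3, respectively. By continuity, we may assume that its parameters are rational and that $0<y<1$.

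Given a directed graph $H$ with distinct nodes $o_1,o_2,e_1,e_2$, it is NP-complete to decide whether there are node-disjoint paths from $o_1$ to $e_1$ and from $o_2$ to $e_2$ (Fortune, Hopcroft, and Wyllie 1980). We may assume that each of the two paths exists on its own. Give latency $0$ to all arcs of $H$, and add a node $v$. The OD-pairs are $(o_1,v)$, $(o_2,v)$, $(o_1,e_1)$ and $(o_2,e_2)$, with base demands $y$, $1-y$, $1$ and $1$.

We add *exit arcs* into $v$. In the general case, they are $(e_1,v)$ with latency $\ell_1$ and $(e_2,v)$ with latency $\ell_2$. In the polynomial case, there are two arcs $(e_1,v)$ with latencies $x^p$ and $t^p$, and one arc $(e_2,v)$ with latency $t^p$.

If disjoint paths exist, then keeping only these paths and the exit arcs costs $J_w(\pi)$.

Every subnetwork of finite cost contains a path from $o_1$ to $e_1$ and a path from $o_2$ to $e_2$. If two such paths meet, then both origins reach all remaining exit arcs at no cost. The subnetwork then behaves like a non-empty subset of the two original parallel arcs. Removing a parallel arc cannot lower the equilibrium travel time, since otherwise each used arc would carry less flow than before. So the cost is at least $J^0$.

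Hence, if disjoint paths exist, any two such paths in an $r$-approximate solution are disjoint. This decides the problem. □

**5.2. Widening Arcs.** Suppose that a planner chooses widths $z$ from a convex set $Z\subseteq(0,\infty)^A$ at a non-negative convex cost $\Gamma(z)$. Arc $a$ then has latency $\ell_a(x/z_a)$ and capacity $c_az_a$. Let $J_w(z)$ be the cost of the user equilibrium in the resulting instance. The goal is to minimize $J_w(z)+\Gamma(z)$.

For known demand, problems of this type are hard to approximate (Gairing, Harks, and Klimm 2013; Bhaskar, Ligett, and Schulman 2013). Substituting Beckmann's function for the travel time is an old heuristic; see Marcotte (1986). Under uncertain demand, a suitable mixture of such functions has a guarantee for all latencies.

**Theorem 5.2.** *For every non-increasing profile $v$, the function $z\mapsto J_v(z)$ is convex. For every profile $w$, a minimizer of the convex function $J_{\breve w}+\Gamma$ solves the design problem within a factor of $\rho(w)$. For the profiles and instances of Theorem 4.3, a minimizer of $J_{w_p}+\Gamma$ solves it within a factor of $\rho_p(w)$.*

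*Proof.* The objective of Beckmann's program is $\sum_az_a\Phi_a(f_a/z_a)$, where $\Phi_a(x)=\int_0^x\ell_a$. It is jointly convex in $(f,z)$, and the constraints are linear in $(f,z)$. So the optimal value at each level is convex in $z$. By (2.2), the same holds for $J_v$. The guarantees follow from Lemmas 3.1 and 4.2, applied to each $z$. □

## 6. Conclusion

The large gains that intervention promises in steeply congested networks depend on knowing the demand. Once its level is uncertain, the value of the best static policy is bounded in terms of the distribution alone. If the profile is non-increasing, that value is zero. This supports the position of Schulz and Stier Moses (2002) that the user equilibrium is a reasonable target for route guidance, and it does so without any assumption on the growth of the latencies.

The restriction to static policies is essential. Take a uniform level on $[0,1]$, base demand one, and two parallel arcs with latencies $\psi(x-t)$ and $1$, where $\psi$ is as in Theorem 3.2. As $\delta\to0$, the cost of the user equilibrium tends to $1-t$. A planner who observes the level pays at most $\int_t^1(1-t/\lambda)\,d\lambda\le(1-t)^2/(2t)$. The ratio is unbounded as $t\to1$. It is also essential that every imposed delay is counted. Tolls that are treated as mere transfers are not covered, and for some latency functions they induce the system optimum at all levels (Colini-Baldeschi, Klimm, and Scarsini 2018).

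Two cases are not settled here: the exact ratio for polynomials under profiles with several modes, and the exact ratio for general classes of latencies under non-uniform profiles. We also do not know whether the factor $k+1$ in Corollary 3.4 is tight for $k\ge2$.
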